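\documentclass{article}
\usepackage[a4paper, total={7in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{Exact simulation of smooth non-degenerate functionals of generalised inverse Gaussian processes and other shot noise series}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shot noise methods for generalised inverse Gaussian (GIG) and generalised hyperbolic (GH) L\'evy processes truncate an infinite series, so quantities computed from the path have only approximately the right law. We show that this error can be removed for every $\R^d$-valued functional of the path which has known uniform bounds on sufficiently many derivatives and an almost surely non-singular Malliavin matrix. The functional is a black box. It is evaluated only approximately and only on paths with finitely many jumps, and no Markov structure is needed. The expected cost is finite if the inverse Malliavin matrix has all moments and the black box is a numerical method of sufficiently high order. The result covers all GIG parameters with $\delta>0$, and L\'evy fields as well as processes. It follows from a theorem on Banach space valued series whose terms decay polynomially, are nearly symmetric and satisfy splitting and maximal conditions. For that class of series we prove that the non-degeneracy condition cannot be weakened. As examples we sample exactly the point values of a nonlinear stochastic heat equation and the compliance of a random medium, both with smooth data and spatially smoothed GH noise. When $\gamma>0$ their expected cost is finite, the work of the PDE solver included.

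\textbf{Keywords:} L\'evy process, generalised inverse Gaussian process, generalised hyperbolic process, exact simulation, shot noise, Malliavin matrix, rejection sampling, stochastic PDE
\end{abstract}

\section{Introduction}

L\'evy processes and fields are standard models of heavy-tailed noise in finance, tracking and spatial statistics. A flexible family is built on the GIG subordinator $X$, whose density at time one is proportional to $x^{\lambda-1}\exp\{-(\delta^2/x+\gamma^2x)/2\}$. We take $\delta>0$ and $\gamma\ge0$, with $\gamma>0$ if $\lambda\ge0$. The L\'evy density is \cite{EH}
\begin{equation}\label{eq:Q}
Q(x)=\frac{e^{-x\gamma^2/2}}{x}\left[\max(\lambda,0)+\frac{2}{\pi^2}\int_0^\infty\frac{e^{-z^2x/(2\delta^2)}}{z|H_{|\lambda|}(z)|^2}\,dz\right],
\end{equation}
where $H_{|\lambda|}$ is the Hankel function of the first kind and the integral is the Jaeger integral. A Brownian motion with drift, run on the clock $X$, is a GH process.

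Godsill and K{\i}ndap \cite{GK} generate the jumps of $X$ by treating $z$ in (\ref{eq:Q}) as an auxiliary mark and thinning a shot noise series \cite{Ros}. Truncation of the series is the one approximation left in their method, and they propose the resulting paths as inputs to more complicated models. Later work chooses the truncation level adaptively and approximates the residual by a Gaussian process \cite{KG,CKG}. Approximations of GH fields are given in \cite{BS}. These methods reduce the error without removing it.

We ask when it can be removed. Let $W$ be the driving path, and let $\Phi$ map a path to $d$ quantities of interest. Typically $\Phi$ involves solving an equation, so it too is available only approximately. Can $\Phi(W)$ be sampled exactly?

Exact samplers are known for particular functionals of particular L\'evy processes, such as tempered stable marginals \cite{Gra}, first passage events \cite{Chi} and stable suprema \cite{GMU}. For diffusions, the scalar method of \cite{BR} was followed by a multivariate one with infinite expected cost \cite{BZ}. Blanchet, Jin and Liu \cite{BJL} have recently obtained finite expected cost under uniform ellipticity. All of these use special distributional identities or the transition kernel of a finite-dimensional Markov process. Neither is available for a general functional, such as a point value of a nonlinear stochastic PDE.

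The main result of this paper is that smoothness and non-degeneracy suffice. A classical criterion says that a smooth functional has a density when its Malliavin matrix is almost surely non-singular \cite{BH,DLS}. Given uniform bounds on enough derivatives of $\Phi$, we show that the same condition yields an exact sampler. Its expected cost is finite if the inverse matrix has all moments and $\Phi$ is computed by a method of high enough order. Theorem \ref{thm:main} proves this for a general class of random series, and Theorem \ref{thm:gig} for GIG and GH processes and fields. Theorem \ref{thm:conv} shows that on some series of the general class no valid sampler can halt with higher probability than ours, whatever the smooth functional. We know of no earlier exact sampler for black box functionals of this generality.

Several ingredients are borrowed. Locating the finitely many unusually large blocks of a series in advance comes from tolerance-enforced simulation \cite{BCD}, and localising before a rejection step from \cite{BZ}. Splitting a smooth component off each term is a device of abstract Malliavin calculus \cite{BC}. Our estimator combines the anchored decomposition \cite{KSWW}, antithetic differences \cite{GS} and randomised debiasing \cite{RG}, and comparisons are decided by successive refinement as in \cite{Dev}. Debiased estimators are signed, and in general cannot be made non-negative \cite{JT}. The new step is to arrange that the conditional density vanishes to high order at the edge of its support. This gives an estimator which is non-negative and also has finite expected cost.

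Section 2 describes the series and the cost model. Section 3 gives the sampler and the converse. Section 4 treats GIG and GH noise, Section 5 gives two examples, and Section 6 discusses limitations.

\section{Shot noise series, splitting and rare blocks}

Fix a decay exponent $\theta\in(0,1/2]$ and a cost exponent $a\ge1$, and put
\[
k=\lceil 12a/\theta\rceil,\qquad \kappa=8k,\qquad K=\kappa+1,\qquad \rho_n=2^{-\theta n/8}.
\]
Let $U$ be a sum of $K$ independent uniform variables on $[0,1]$, and let $B$ be its density.

\begin{property}\label{prop:B}
(i) Let $h$ be a negative power of two, and let $U^{[h]}$ be the sum of the $K$ uniforms after each is rounded down to a multiple of $h$. Then $U=U^{[h]}+hU'$, where $U'$ has density $B$ and is independent of the binary digits used in $U^{[h]}$.

(ii) We have $0\le B\le1$, $B\in C^{\kappa-1}(\R)$ and $|B^{(j)}|\le CB^{1-j/\kappa}$ for $j\le2k$.
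\end{property}

Part (i) is the independence of binary digits. For (ii), $B$ is a spline which is positive on $(0,K)$, symmetric about $K/2$, and equal to $u^\kappa/\kappa!$ on $[0,1]$.

\subsection{Admissible series and their cost}

Let $E$ be a Banach space, and consider
\begin{equation}\label{eq:series}
W=\xi_0+\sum_{i\ge1}\xi_i,\qquad \xi_i=\zeta_i+U_i\eta_i .
\end{equation}
An initial random element $\omega_0$ determines $\xi_0\in E$ and a number $\Lambda\ge1$ with finite moments of all orders. In Section 4, $\xi_0$ will hold the large jumps and $\Lambda$ will count them. Given $\omega_0$, the pairs $(\zeta_i,\eta_i)\in E^2$ are independent. The $U_i$ are independent copies of $U$, independent of everything else. The $n$th \emph{block} consists of the indices $2^{n-1}\le i<2^n$.

We call the series \emph{admissible} if the following hold given $\omega_0$, with a known constant $A$.
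\begin{itemize}
\item[(A1)] $\|\zeta_i\|\le Ai^{-1/2-\theta}$ and $\|\eta_i\|\le Ai^{-1-2\theta}$.
\item[(A2)] There is a \emph{mirror pair} $(\xi_i,\xi_i')$, both components having the law of $\xi_i$, with $\|\xi_i+\xi_i'\|\le Ai^{-1-2\theta}$.
\item[(A3)] For each $l$ in block $n$, $\ \P\big(\max_{l\le j<2^n}\|\zeta_l+\dots+\zeta_j\|>A2^{-\theta n}\big)\le1/4$.
\end{itemize}

We use the real number model of \cite{Dev}: arithmetic, comparisons, integer parts, elementary functions and uniform variates have unit cost. We assume that $\omega_0$ can be drawn at finite expected cost, and each pair $(\zeta_i,\eta_i)$ or $(\xi_i,\xi_i')$ at bounded expected cost.

A \emph{finite sum} is made of $\xi_0$ (optionally) and finitely many terms $\xi_i$, $\xi_i'$ or $\zeta_i+u\eta_i$ with $|u|\le3K$. Its \emph{length} is $L=\Lambda+\sum\log(i+2)$, summed over the indices used. We assume that its norm can be computed at cost $CL^a$. The functional $\Phi:E\to\R^d$ is available only through a deterministic routine:
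\begin{equation}\label{eq:oracle}
\text{at a finite sum of length $L$, the routine returns $\Phi$ within $\varepsilon\in(0,1]$ at cost at most } CL^a\varepsilon^{-\theta/5}.
\end{equation}
The cost bounds matter only for statements about expected cost. All maps are assumed measurable.

The constants $c,C>0$ depend only on the fixed parameters and on the assumed bounds. The algorithms use one such constant, an integer $n_*$. It is chosen so that the finitely many inequalities asserted below for large $n$ hold for all $n\ge n_*$.

\subsection{Rare blocks}

\begin{lemma}\label{lem:rare}
Let $Y_1,Y_2,\dots$ be independent, and let $\mathcal A_n$ be an event determined by $Y_n$. Let $p_n\le\min(1/2,Cn^{-2})$ be explicit. Suppose that a \emph{boosted sampler} of expected cost $c_n$ returns a value with sub-probability law $\P(Y_n\in\cdot\,,\mathcal A_n)/p_n$, and otherwise returns nothing. If $\sum p_nc_n<\infty$, then the set of $n$ for which $\mathcal A_n$ occurs can be drawn, with the corresponding $Y_n$, at finite expected cost.
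\end{lemma}

\begin{proof}
The integer part of the reciprocal of a uniform variable equals $n$ with probability $1/(n(n+1))$. Thinning a Poisson number of such integers gives a Poisson process on $\mathbb N$ with intensity $-\log(1-p_n)$; see also \cite{BNV}. Its sites are occupied independently with probabilities $p_n$. Run the boosted sampler at each occupied site.
\end{proof}

Within block $n$, add up the $\zeta_i$ in order until the norm of the sum exceeds $A2^{-\theta n}$. Call this a \emph{crossing}, and start a new sum at the next index. This is the stopping argument of Hoffmann-J{\o}rgensen \cite{HJ}. The block is \emph{bad} if it contains at least $n^2$ crossings, and \emph{good} otherwise. The $U_i$ play no part in this definition.

By (A3), block $n$ is bad with probability $\beta_n\le4^{-n^2}$. Hence the last bad block $\tau$ (zero if there is none) is finite, and $2^\tau$ has all moments. By (A1), all partial sums of the $\xi_i$ within a good block $n$ have norm at most $Cn^22^{-\theta n}$. So (\ref{eq:series}) converges almost surely, and
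\begin{equation}\label{eq:tail}
\text{any sum of distinct good blocks with numbers above $n$ has norm at most } C\rho_n^4 .
\end{equation}
A block conditioned to be good is drawn by rejection, at expected cost at most $C\Lambda^a2^{3an}$.

\begin{lemma}\label{lem:boost}
The event that block $n$ is bad has a boosted sampler with $p_n=2^{-n^2}$ and expected cost at most $C\Lambda^a2^{Cn}$.
\end{lemma}

\begin{proof}
Let $p\le1/4$ be the probability of a crossing from the current index, with $p=0$ if the block is exhausted. One simulation of the rest of the block gives a $p$-coin. When $p\le1/4$, a $2p$-coin can be made from a number of $p$-coins whose mean is bounded by an absolute constant \cite{Hub}. Toss it. On tails, return nothing. On heads, simulate repeatedly until a crossing occurs, and keep the pairs up to that crossing. The mean number of these simulations is at most $2p\cdot p^{-1}=2$.

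This step produces the next crossing with exactly twice its true sub-probability law. Perform it $n^2$ times, and then fill in the rest of the block without conditioning.
\end{proof}

Thus all the bad blocks can be drawn at the outset. Given them, the other blocks are independent and conditioned to be good.

\section{Exact simulation of a smooth functional}

The Malliavin matrix of $\Phi(W)$ with respect to the variables $U_i$ is
\[
M_*=\sum_{i\ge1}\big(D\Phi(W)\eta_i\big)\big(D\Phi(W)\eta_i\big)^{T}.
\]
We write $\ell(M)$ for the smallest eigenvalue of a symmetric matrix $M$.

\begin{theorem}\label{thm:main}
Let $W$ be admissible. Let $\Phi:E\to\R^d$ have continuous Fr\'echet derivatives of orders $1,\dots,2k+2$, bounded by a known constant. Then Algorithm \ref{alg:main} satisfies, for every Borel set $D$,
\[
\P(\text{the algorithm halts with output in }D)=\P\big(\Phi(W)\in D,\ \det M_*>0\big).
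\]
In particular, if $M_*$ is almost surely non-singular, it halts almost surely with an exact sample of $\Phi(W)$. If $\ell(M_*)^{-1}$ has all moments and (\ref{eq:oracle}) holds, its expected cost is finite.
\end{theorem}

The algorithm fixes a finite part of the series, except for the trailing digits of $d$ of the $U_i$. For each value of the infinite tail, these digits give $\Phi(W)$ a computable density. Rejection sampling then needs a coin whose bias is the mean of that density over the tail. We construct the coin first.

In Sections 3.1 and 3.2 we condition on $\omega_0$ and fix $n_0\ge n_*$. We take $f:E\to[0,1]$ of class $C^{2k}$ with
\begin{equation}\label{eq:flat}
\|D^jf\|\le\rho_{n_0}^{-j}f^{1-j/\kappa},\qquad 1\le j\le2k,
\end{equation}
and assume that $f$ can be evaluated within $\varepsilon$, at a finite sum of length $L$, at cost $GL^a\varepsilon^{-\theta/2}$ for some $G\ge1$. The case $j=1$ shows that $f^{1/\kappa}$ is Lipschitz with constant at most $\rho_n^{-1}$, for every $n\ge n_0$.

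\subsection{A bounded unbiased estimator}

Fix $n\ge n_0$ and put $m=2^n$. For the moment the terms are not conditioned on the status of their blocks. Take independent mirror pairs and define
\[
T_j=\sum_{m\le i<j}\xi_i,\qquad
\Delta_if(w)=\tfrac12f(w+\xi_i)+\tfrac12f(w+\xi_i')-f(w),\qquad \Delta_S=\prod_{i\in S}\Delta_i .
\]
Let $F_n(w)=\E f(w+T_\infty)$. By inversion, draw independent indices $i_1,\dots,i_k\ge m$ with probabilities
\[
\pi(i)=m^{2\theta}\big(i^{-2\theta}-(i+1)^{-2\theta}\big)\asymp\rho_n^{-16}\,i^{-1-2\theta}.
\]
With $S_s=\{i_1,\dots,i_s\}$, set
\begin{equation}\label{eq:est}
\hat F_n(w)=f(w)+\sum_{s=1}^{k-1}\frac{\Delta_{S_s}f(w)}{s!\,\pi(i_1)\cdots\pi(i_s)}
+\frac{\Delta_{S_k}f(w+T_{\min S_k})}{k!\,\pi(i_1)\cdots\pi(i_k)},
\end{equation}
omitting any term whose indices are not distinct. Only the smallest of the $k$ indices determines how far the series must be summed. This is the source of the saving in cost.

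\begin{lemma}\label{lem:est}
(i) $\E\hat F_n(w)=F_n(w)$ and $|\hat F_n(w)|\le2$.

(ii) If $f(w)\ge\rho_n^\kappa$, then $|\hat F_n(w)-f(w)|\le f(w)/2$.

(iii) Let $w$ be a finite sum with distinct indices below $m$. Then $\hat F_n(w)$ can be evaluated within any $\varepsilon$ at cost $\mathcal C\varepsilon^{-\theta/2}$, where $\mathcal C$ does not depend on $\varepsilon$ and
\[
\E\,\mathcal C\le CG\Lambda^an^{ak}2^{(\theta k/2+2a)n}.
\]
\end{lemma}

\begin{proof}
Taylor's formula gives
\[
\Delta_if(w)=\tfrac12Df(w)(\xi_i+\xi_i')+\tfrac12\sum_{\xi=\xi_i,\,\xi_i'}\int_0^1(1-t)\,D^2f(w+t\xi)(\xi,\xi)\,dt .
\]
Apply this to each index of a set $S\subset[m,\infty)$ of size $s\le k$. By (A1) and (A2),
\begin{equation}\label{eq:mixed}
|\Delta_Sf(w)|\le C\prod_{i\in S}i^{-1-2\theta}\ \max_{s\le j\le2s}\ \sup_{\|v-w\|\le C\rho_n^8}\|D^jf(v)\| .
\end{equation}
For $m\le j\le\min S$, with $\min\emptyset=\infty$, telescoping and independence give
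\[
\E\Delta_Sf(w+T_j)=\E\Delta_Sf(w)+\sum_{m\le i<j}\E\Delta_{S\cup\{i\}}f(w+T_i).
\]
The case $j=\infty$ uses dominated convergence. Start from $S=\emptyset$ and apply this identity $k$ times:
\[
F_n(w)=\sum_{|S|<k}\E\Delta_Sf(w)+\sum_{|S|=k}\E\Delta_Sf(w+T_{\min S}).
\]
The sums converge absolutely by (\ref{eq:mixed}), so (\ref{eq:est}) is unbiased. By (\ref{eq:flat}) and (\ref{eq:mixed}), its term of order $s$ is at most $C\rho_n^{16s-2s}$ in absolute value. This proves (i).

Suppose that $f(w)\ge\rho_n^\kappa$. The term of order $k$ is at most $C\rho_n^{14k}\le C\rho_n^{6k}f(w)$. On the ball in (\ref{eq:mixed}), the Lipschitz bound gives $f(v)^{1/\kappa}\le2f(w)^{1/\kappa}$, and hence $\|D^jf(v)\|\le C\rho_n^{-2j}f(w)$. The term of order $s<k$ is therefore at most $C\rho_n^{12s}f(w)$. This proves (ii).

For (iii), we need a bounded number of values of $f$, each within $c\varepsilon\prod_j\pi(i_j)$. The arguments have length at most $C\Lambda(\min_ji_j)^2\prod_j\log(i_j+2)$. Since $\min_ji_j\le\prod_ji_j^{1/k}$,
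\[
\E\,\mathcal C\le CG\Lambda^a\Big(\sum_{i\ge m}\pi(i)^{1-\theta/2}\,i^{2a/k}\log^a(i+2)\Big)^k .
\]
Here $(1+2\theta)(1-\theta/2)\ge1+\theta$ and $2a/k\le\theta/6$. So the sum converges, and it is at most $Cm^{\theta/2+2a/k}n^a$.
\end{proof}

We now correct for the conditioning of the blocks. Let $R_l$ be the sum of the $\xi_i$ over block $l$ conditioned to be good, and $R_l^\dagger$ the sum conditioned to be bad, all independent. Put $v_l=w+R_{n+1}+\dots+R_l$, with $v_n=w$. Separating the two cases for block $l$ gives
\[
\E F_l(v_l)-\E F_{l-1}(v_{l-1})=\beta_l\,\E\big[F_l(v_l)-F_l(v_{l-1}+R_l^\dagger)\big].
\]
The left sides sum over $l>n$ to $\E f(v_\infty)-F_n(w)$.

Choose $l>n$ with probability $2^{-l^2/2}$, by thinning a geometric proposal, and choose nothing with the remaining probability. If $l$ is chosen and its boosted sampler returns a block $R_l^\dagger$, set
\[
\hat f_n(w)=\hat F_n(w)+2^{-l^2/2}\big[\hat F_l(v_l)-\hat F_l(v_{l-1}+R_l^\dagger)\big].
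\]
Otherwise set $\hat f_n(w)=\hat F_n(w)$. The boosted sampler returns a block with probability $2^{l^2}\beta_l$, so the added term has exactly the required mean. Its size is at most $4\cdot2^{-n^2/2}\le\rho_n^\kappa/2$. Consequently
\begin{equation}\label{eq:fhat}
\E\hat f_n(w)=\E f\Big(w+\sum_{l>n}R_l\Big),\qquad\text{and}\qquad 0\le\hat f_n(w)\le2f(w)\quad\text{if }f(w)\ge\rho_n^\kappa .
\end{equation}
Since $\sum_l2^{-l^2/2+Cl}<\infty$, Lemma \ref{lem:est}(iii) also holds for $\hat f_n$.

\subsection{The acceptance step}

\begin{algorithm}[H]
\caption{Acceptance with probability $\frac12\E f(R)$, where $R=\sum_{l>n_0}R_l$}\label{alg:coin}
\begin{enumerate}
\item Draw $\Upsilon\sim\mathcal U[0,1]$. Set $n=n_0$ and $w=0$.
\item Evaluate $f(w)$ within $\rho_n^\kappa$. If the result is at least $2\rho_n^\kappa$, go to step 4.
\item If $\Upsilon\ge(2\rho_n)^\kappa$, reject. Otherwise add $R_{n+1}$ to $w$, increase $n$ by one and return to step 2.
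\item Draw the variables defining $\hat f_n(w)$. Evaluate it within $1/2,1/4,\dots$ until the inequality $2\Upsilon<\hat f_n(w)$ is decided. Accept if it holds, and reject otherwise.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:coin}
Algorithm \ref{alg:coin} accepts with probability $\frac12\E f(R)$. Its expected cost is at most $CG\Lambda^a2^{Cn_0}$.
\end{lemma}

\begin{proof}
First imagine the algorithm without the rejection in step 3. Let $\hat f$ be the estimator reached in step 4, and let $\hat f=0$ if that step is never reached. In the latter case $f(R)=0$, by continuity. By (\ref{eq:fhat}), $\E\hat f=\E f(R)$ and $0\le\hat f\le2$. Since $\hat f$ is independent of $\Upsilon$, we have $\P(2\Upsilon<\hat f)=\frac12\E f(R)$.

If step 3 is reached at level $n$, then $f(w)\le3\rho_n^\kappa$. By (\ref{eq:tail}), every later value of $f^{1/\kappa}$ is at most $3^{1/\kappa}\rho_n+C\rho_n^3\le2\rho_n$. Thus $\hat f\le2(2\rho_n)^\kappa$, and the early rejection never changes the decision.

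A level $n>n_0$ is reached only if $\Upsilon<t_n:=(2\rho_{n-1})^\kappa\le C2^{-\theta kn}$. Steps 2 and 3 at that level have mean cost at most $CG\Lambda^a2^{(3a+\theta k/4)n}$. After multiplication by $t_n$ this is summable, since $\theta k\ge12a$.

Step 4 costs at most $C\,\mathcal C\,|2\Upsilon-\hat f|^{-\theta/2}$, where $(\mathcal C,\hat f)$ is independent of $\Upsilon$. For every value of $\hat f$,
\[
\int_0^{t_n}|2t-\hat f|^{-\theta/2}dt\le Ct_n^{1-\theta/2}\le C2^{-3\theta kn/4}.
\]
By Lemma \ref{lem:est}(iii), step 4 at level $n$ contributes at most $CG\Lambda^an^{ak}2^{(2a-\theta k/4)n}\le CG\Lambda^an^{ak}2^{-an}$. This is summable too. Level $n_0$ contributes at most $CG\Lambda^a2^{Cn_0}$.
\end{proof}

\subsection{The sampler}

The functions $f_y$ in step 5 below are defined in (\ref{eq:fy}), and $\|\cdot\|_F$ is the Frobenius norm.

\begin{algorithm}[H]
\caption{Exact generation of $\Phi(W)$}\label{alg:main}
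\begin{enumerate}
\item Draw $\omega_0$ and all the bad blocks. Set $n=\max(\tau,n_*)$.
\item Draw the missing pairs $(\zeta_i,\eta_i)$, $i<2^n$, as good blocks. Let $h$ be the power of two in $(\rho_n^{1/2}/2,\rho_n^{1/2}]$. Draw the missing digits of $U_i^{[h]}$, $i<2^n$, and form
\[
w_n=\xi_0+\sum_{i<2^n}\big(\zeta_i+U_i^{[h]}\eta_i\big).
\]
\item Compute the vectors $(\Phi(w_n+h\eta_i)-\Phi(w_n))/h$, $i<2^n$, evaluating $\Phi$ within $h^2$. Search for $d$ of them, with indices $j_1,\dots,j_d$, which form a matrix $J$ with $\|J^{-1}\|_F\le\rho_n^{-1/4}$. If there are none, increase $n$ by one and return to step 2.
\item Draw $U_i'$ for the other indices $i<2^n$, and add the terms $hU_i'\eta_i$ to $w_n$ to obtain $w_*$. Evaluate $\Phi(w_*)$ within $h^2$, and call the result $y_*$.
\item Draw $y$ uniformly on $[-1,K+1]^d$ and run Algorithm \ref{alg:coin} with $f=f_y$ and $n_0=n$. Repeat this step, with fresh randomness, until acceptance. Return $y_*+hJy$.
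\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Steps 1--4 may be regarded as revealing part of one realisation of $W$. Let $\nu$ be the level at which step 3 succeeds.

\emph{Halting.} By (A1) and (\ref{eq:tail}), $\|W-w_n\|\le Ch$. The vectors in step 3 are therefore within $C\rho_n^{1/2}$ of the vectors $D\Phi(W)\eta_i$. If $M_*$ is singular, each candidate $J$ is this close to a singular matrix, and the search always fails.

Suppose that $\ell=\ell(M_*)>0$. The terms of $M_*$ with $i>C/\ell$ have total norm at most $\ell/2$. Apply the Cauchy--Binet formula to the remaining terms. Some $d$ of the vectors $D\Phi(W)\eta_i$, $i\le C/\ell$, have squared determinant at least $(\ell/2)^d(C/\ell)^{-d}$. These vectors are bounded, so the smallest singular value of their matrix is at least $c\ell^d$. Hence
\begin{equation}\label{eq:nu}
\{\nu<\infty\}=\{\det M_*>0\}\quad\text{a.s.},\qquad 2^\nu\le C\big(2^\tau+\ell^{-32d/\theta}\big).
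\end{equation}

\emph{The conditional law.} Condition on everything revealed in steps 1--4, with $\nu=n$, and write $\rho=\rho_n$. No decision has used the trailing digits of the $U_i$. By Property \ref{prop:B}(i), $U'=(U'_{j_1},\dots,U'_{j_d})$ has density $B_d(u)=\prod_rB(u_r)$. It is independent of the tail $R$, which is a sum of independent good blocks. Define
\[
\Psi(u,v)=(hJ)^{-1}\Big(\Phi\Big(w_*+h\sum_{r=1}^du_r\eta_{j_r}+v\Big)-y_*\Big)-u,\qquad u\in\R^d,\ v\in E .
\]
Then
\begin{equation}\label{eq:rep}
\Phi(W)=y_*+hJ\big(U'+\Psi(U',R)\big).
\end{equation}
We have $\|(hJ)^{-1}\|\le C\rho^{-3/4}$, and each $u$-derivative contributes a factor $Ch$. So the derivatives of $\Psi$ of orders $1,\dots,2k+2$ are bounded by $C\rho^{-3/4}$. Those containing at least two $u$-derivatives are bounded by $C\rho^{1/4}$. By (\ref{eq:tail}) and the accuracy of $y_*$ and $J$,
\begin{equation}\label{eq:small}
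|\Psi(0,R)|+\|D_u\Psi(0,R)\|\le C\rho^{1/4}.
\end{equation}

The estimator (\ref{eq:est}) may visit large values of $v$, so we introduce a cut-off. Let $\chi$ be a fixed smooth function with values in $[0,1]$, equal to one near the origin and supported in a sufficiently small ball. Put
\[
\tilde\Psi(u,v)=\chi\big(\Psi(0,v),D_u\Psi(0,v)\big)\,\Psi(u,v).
\]
By (\ref{eq:small}), $\tilde\Psi(\cdot,R)=\Psi(\cdot,R)$. Taylor's formula in $u$ and the chain rule give, for $u\in\mathcal K=[-2,K+2]^d$ and every $v\in E$,
\begin{equation}\label{eq:cut}
|\tilde\Psi|\le\tfrac12,\qquad\|D_u\tilde\Psi\|\le\tfrac1{4d},\qquad\|D_u^lD_v^j\tilde\Psi\|\le C\rho^{-3j/4}\quad(l+j\le2k+1).
\end{equation}
For $y\in[-1,K+1]^d$, the map $u\mapsto y-\tilde\Psi(u,v)$ contracts $\mathcal K$ into its interior. Let $u_y(v)$ be its fixed point, and define
\begin{equation}\label{eq:fy}
f_y(v)=\frac{B_d(u_y(v))}{2\det\big(I+D_u\tilde\Psi(u_y(v),v)\big)} .
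\end{equation}
The determinant lies in $[3/4,e^{1/4}]$, so $0\le f_y\le1$. The vector $U'+\tilde\Psi(U',v)$ lies in $[-1,K+1]^d$, and by a change of variables its density is $y\mapsto2f_y(v)$.

\emph{The hypotheses of Lemma \ref{lem:coin}.} As a function of $(u,\rho^{-3/4}v)$, $\tilde\Psi$ has bounded derivatives by (\ref{eq:cut}). By the implicit function theorem, so do $u_y$ and the determinant, up to order $2k$. Property \ref{prop:B}(ii) bounds the derivatives of $B_d$ of order at most $j$ by $CB_d^{1-j/\kappa}$. Therefore
\[
\|D^jf_y\|\le C\rho^{-3j/4}f_y^{1-j/\kappa},\qquad 1\le j\le2k,
\]
which gives (\ref{eq:flat}) because $n\ge n_*$.

Values of $\Phi$ within $c\varepsilon^2\rho$ give $\Psi$ within $O(\varepsilon^2)$. Difference quotients with step $\varepsilon$ then give $D_u\Psi$ within $O(\varepsilon)$. The fixed point needs $O(\log(2/\varepsilon))$ iterations, and errors do not accumulate because the map is a contraction. By (\ref{eq:oracle}), and since $2\theta/5<\theta/2$, the cost assumption on $f_y$ holds with $G=C2^{Cn}$. This factor also accounts for the length of $w_*$.

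\emph{Conclusion.} By Lemma \ref{lem:coin}, step 5 accepts $y$ with probability $\frac12\E f_y(R)$. This is one quarter of the conditional density of $U'+\Psi(U',R)$ at $y$. Each trial thus succeeds with probability $\frac14(K+2)^{-d}$, and by (\ref{eq:rep}) the output has the conditional law of $\Phi(W)$. Together with (\ref{eq:nu}), this proves the first assertion.

Step 1 has finite expected cost by Lemmas \ref{lem:rare} and \ref{lem:boost}. The other steps have expected cost at most $C\,\E[\Lambda^a2^{C\nu}]$. Under the moment assumption this is finite, by (\ref{eq:nu}) and H\"older's inequality.
\end{proof}

\subsection{Necessity of non-degeneracy}

Let $\mathcal F$ be the class of $C^\infty$ functionals which satisfy the derivative bounds of Theorem \ref{thm:main} with a fixed constant. Consider any algorithm which learns about $\Phi$ only by requesting values within positive tolerances. Call it \emph{sound} if
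\[
\P(\text{it halts with output in }D)\le\P(\Phi(W)\in D)
\]
for all Borel $D$, all $\Phi\in\mathcal F$, and every routine that respects the tolerances. Algorithm \ref{alg:main} is sound.

\begin{theorem}\label{thm:conv}
Run a sound algorithm on $\Phi\in\mathcal F$, with a routine that happens to return exact values.

(i) If the algorithm halts almost surely, then $\Phi(W)$ has a density.

(ii) Let $E$ be a Hilbert space with orthonormal basis $(b_i)$, and take the admissible series $W=\sum_iU_i\,i^{-2}b_i$, with $\zeta_i=0$. Then the algorithm halts with probability at most $\P(\det M_*>0)$.
\end{theorem}

\begin{proof}
Let $\mu$ be the sub-probability law of the output, and let $D$ be a Lebesgue null set. By Fubini's theorem, $\P(\Phi(W)+z\in D)=0$ for almost every $z\in\R^d$. A routine for $\Phi+z$ may return the value of $\Phi$ whenever the tolerance is at least $|z|$. Soundness for $\Phi+z$ therefore gives
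\[
\mu(D)\le\P(\text{the run on $\Phi$ halts and uses a tolerance below }|z|).
\]
Letting $z\to0$ shows that $\mu$ is absolutely continuous. If $\mu$ has mass one, soundness makes it the law of $\Phi(W)$. This proves (i).

For (ii), let $\Pi_n$ project on $b_1,\dots,b_n$, and let $W'$ be an independent copy of $W$. Given $W'$, the functional
\[
\Phi_n(w)=\Phi\big(\Pi_nw+(I-\Pi_n)W'\big)
\]
belongs to $\mathcal F$, and $\Phi_n\to\Phi$ pointwise. Give $\Phi_n$ a routine that returns the value of $\Phi$ whenever this is within tolerance. Every halting run on $\Phi$ is then also a run on $\Phi_n$ for all large $n$.

Let $D_n$ be the set of regular values of $\Phi_n$, viewed as a smooth map on $\R^n$. Its complement is null by Sard's theorem, so $\mu(D_n)=\mu(\R^d)$. Apply soundness for $\Phi_n$ and average over $W'$:
\[
\mu(\R^d)\le\P\big(\Phi_n(W)\in D_n\big)+o(1)\le\P\big(D\Phi(W)\Pi_n\text{ is onto}\big)+o(1).
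\]
The last step holds because $\Pi_nW+(I-\Pi_n)W'$ has the law of $W$. If $D\Phi(W)\Pi_n$ is onto, then $M_*$ is non-singular.
\end{proof}

\section{Simulation from generalised inverse Gaussian processes and fields}

Let $(x_j,V_j)$ be a Poisson process on $(0,\infty)\times[0,1]^q$ with intensity $TQ(x)\,dx\,dv$, and attach independent standard normal marks $N_j$. Write $e_v(t)=\mathcal I_{v\le t}$, with the coordinatewise order. Let $E$ be the closed span of the $e_v$ in the supremum norm on $[0,1]^q$. Measurability refers to the $\sigma$-field generated by point evaluations. For $\sigma\ge0$ and $(\beta,\sigma)\ne(0,0)$, put
\begin{equation}\label{eq:W}
W=\sum_j\big(\beta x_j+\sigma\sqrt{x_j}N_j\big)e_{V_j},
\end{equation}
with the $x_j$ in decreasing order. For $q=1$ this is the GH process on a horizon $T$, with time rescaled to $[0,1]$. The choice $\beta=1$, $\sigma=0$ gives the GIG process. For $q>1$ it is the corresponding L\'evy field. Define
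\[
D_v\Phi(w)=D\Phi(w)e_v,\qquad M(w)=\int_{[0,1]^q}D_v\Phi(w)\,D_v\Phi(w)^T\,dv .
\]
This Malliavin matrix does not depend on how the series is organised. The Hankel function is treated as available pointwise, as in \cite{GK}, and each evaluation has unit cost.

\begin{theorem}\label{thm:gig}
Let $Q$ be the GIG L\'evy density (\ref{eq:Q}), with $\delta>0$. Let $\Phi:E\to\R^d$ be smooth, with known uniform bounds on each derivative of positive order. Suppose that a routine evaluates $\Phi$ within any $\varepsilon>0$ at step functions $\sum_{j\le P}c_je_{v_j}$.

(i) If $M(W)$ is almost surely non-singular, then $\Phi(W)$ can be sampled exactly in almost surely finite time.

(ii) The expected cost is finite if $\ell(M(W))^{-1}$ has all moments and the routine costs at most $C(1+P)^a\varepsilon^{-1/20}$ for some $a$. When $\gamma>0$, a cost of $C(1+P+\sum|c_j|)^a\varepsilon^{-1/20}$ is also sufficient.
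\end{theorem}

The proof uses only finitely many derivatives of $\Phi$. It rests on the following two properties of $Q$, where $\alpha\in(0,1)$.
\begin{itemize}
\item[(Q1)] For $x\le1$, $Q(x)=c_0x^{-1-\alpha}\,\E\,r(x,Z)$. Here $Z$ can be drawn, and $r\in[0,1]$ computed, at bounded cost. Moreover $r(x,Z)\ge c_1>0$ for all $x\le1$ on an explicit event $\{Z\in\mathcal Z\}$ of positive probability.
\item[(Q2)] The points with $x>1$ can be drawn at finite expected cost.
\end{itemize}

\begin{lemma}\label{lem:gig}
The GIG L\'evy density satisfies (Q1) and (Q2) with $\alpha=1/2$.
\end{lemma}

\begin{proof}
We use the auxiliary variable method of \cite{GK}, with one further envelope to include $\lambda=0$. Put $\psi(z)=1/(z|H_{|\lambda|}(z)|^2)$. This function is positive and continuous, and tends to $\pi/2$ at infinity. Near zero it is of order $z^{2|\lambda|-1}$ if $\lambda\ne0$, and of order $1/(z\log^2z)$ if $\lambda=0$ \cite{Wat}. So $\psi$ is bounded above and away from zero on $[1,\infty)$. On $(0,1)$ it is at most a multiple of the probability density $\varrho(z)=1/(z\log^2(e/z))$, which can be sampled by inversion.

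Let $Z_1\sim\varrho$, let $Z_2$ be standard normal, and put $z=\delta|Z_2|/\sqrt x$. Splitting the Jaeger integral at one gives
\[
x^{3/2}Q(x)=e^{-x\gamma^2/2}\,\E\left[\sqrt x\max(\lambda,0)+\frac{2\sqrt x}{\pi^2}\frac{\psi(Z_1)}{\varrho(Z_1)}e^{-Z_1^2x/(2\delta^2)}+\frac{\sqrt2\,\delta}{\pi^{3/2}}\psi(z)\mathcal I_{z\ge1}\right].
\]
For $x\le1$ the bracket is bounded, and it is bounded away from zero when $|Z_2|\ge1/\delta$. This is (Q1).

For $x>1$ we thin in $(x,z)$. If $\gamma>0$, the bivariate intensity is at most $Ce^{-x\gamma^2/2}(\varrho(z)\mathcal I_{z<1}+e^{-z^2/(2\delta^2)})$, and the gamma term is at most $Ce^{-x\gamma^2/2}$. If $\gamma=0$, then $\lambda<0$ and we use $Cx^{-1}(1+z^{2|\lambda|-1})e^{-z^2x/(2\delta^2)}$. This envelope has finite mass, and is a mixture of two Pareto laws for $x$ with gamma conditionals for $z^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gig}]
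Put $\theta=\min\{1/2,(1/\alpha-1)/4\}$, which is $1/4$ for the GIG process. We may take $a\ge q+1$, so that the norm of a step function with $P$ atoms costs $O(P^a)$. We arrange (\ref{eq:W}) as an admissible series and then compare $M_*$ with $M$.

\emph{Cells.} For $i\ge1$, cell $i$ consists of the points with $(i+1)^{-1/\alpha}<x\le i^{-1/\alpha}$. By (Q1), it is obtained from a Poisson number of proposals with mean $m_0=Tc_0/\alpha$. Each proposal has density proportional to $x^{-1-\alpha}$ on this interval, and is kept with probability $r(x,Z)$.

Let $\Sigma_i=\sum(1+N^2/4)$, summed over the proposals. Then $C_0=\E e^{\Sigma_i}=\exp\{m_0(e\sqrt2-1)\}$. Call the cell \emph{exceptional} if $\Sigma_i>s_i:=\log C_0+2+2\log(i+1)$. This event has a boosted sampler with $p_i=C_0e^{-s_i}=e^{-2}(i+1)^{-2}$. To run it, draw the cell under the tilt $e^{\Sigma_i}/C_0$, which gives the count mean $m_0e\sqrt2$ and the normal marks variance two. Return the cell with probability $e^{s_i-\Sigma_i}\mathcal I_{\Sigma_i>s_i}$.

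Let $\omega_0$ consist of the points with $x>1$ and the exceptional cells. It can be drawn by (Q2) and Lemma \ref{lem:rare}. Let $\xi_0$ be its contribution to (\ref{eq:W}), and let $\Lambda$ be one plus its number of points. Since $\sum_i\E[\Sigma_i^p;\Sigma_i>s_i]<\infty$ for every $p$, and the cells are independent, $\Lambda$ has all moments. When $\gamma>0$ we also add to $\Lambda$ the absolute sizes of these jumps, and all moments remain finite.

For an exceptional cell put $\xi_i=0$. Otherwise let $\xi_i$ be the contribution of the cell, which can be drawn by rejection. It has $O(\log(i+2))$ atoms, with $\sum|N|\le s_i$ and $x\le i^{-1-4\theta}$. Thus $\|\xi_i\|\le Ci^{-1/2-\theta}$. Changing the signs of the normal marks gives a mirror pair satisfying (A2).

\emph{Splitting.} Call a cell \emph{simple} if it has exactly one proposal, that proposal is kept, and $Z\in\mathcal Z$. This has probability bounded away from zero. We \emph{flag} some of the simple cells.

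If $\sigma>0$, flag with probability $B(KN)e^{(N^2-1)/2}\le1$. Given the flag, $KN$ has density $B$ and is independent of the other marks. Using Property \ref{prop:B}(i), with $h$ the power of two in $(1/(4i),1/(2i)]$, replace $KN$ by a fresh $U^{[h]}+hU_i$. Then $\eta_i=\sigma\sqrt x\,(h/K)e_V$.

If $\sigma=0$, write the interval of the cell as $(l_i,l_i+Kd_i]$. Flag with probability
\[
B\big((x-l_i)/d_i\big)\,(xi^{1/\alpha})^{1+\alpha}\,c_1/r(x,Z)\le1 .
\]
Given the flag, $x=l_i+d_iU_i$, where $U_i$ has density $B$ and is independent of $V$. Then $\eta_i=\beta d_ie_V$. In this case we also require $|N|\le1$ for a flag.

In both cases set $\zeta_i=\xi_i-U_i\eta_i$, with $\eta_i=0$ and an independent $U_i$ for unflagged cells. Cells are flagged independently, with probabilities bounded away from zero. A flagged cell has $\Sigma_i\le5/4$ and so is never exceptional. For such a cell,
\begin{equation}\label{eq:eta}
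ci^{-1-1/\alpha}\le\|\eta_i\|\le Ci^{-1-2\theta}.
\end{equation}
This gives (\ref{eq:series}) and (A1).

\emph{The maximal inequality.} In block $n$, the terms $U_i\eta_i$ and $\beta xe_V$ have total norm $O(2^{-2\theta n})$. For the normal parts of the $\xi_i$, condition on everything except the signs of the marks. The value of a partial sum at a point $t$ is then a sum of independent signs, with squared coefficients totalling $O(n2^{-4\theta n})$. The block has $P=O(n2^n)$ atoms, so at most $2^n(P+1)^q$ different such sums occur. By Hoeffding's inequality, for large $A$ the probability in (A3) is at most
\[
2^{n+1}(P+1)^q\exp\big(-cA^22^{2\theta n}/n\big).
\]
This is below $1/4$ for all $n$ once $A$ is large enough. The series is admissible.

\emph{Comparison of the matrices.} Take the first $m=\lceil n^{1/4}\rceil$ flagged cells with index at least $n$. Their indices are at most $2n$, except with probability $O(e^{-cn})$. Remove them from $W$ to obtain $W^\circ$, so that $\|W-W^\circ\|\le Cn^{-1/4}$. Their locations $V_1,\dots,V_m$ are independent, uniform, and independent of $W^\circ$.

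Apply Hoeffding's inequality given $W^\circ$, and then use the bound on $D^2\Phi$ to replace $W^\circ$ by $W$. Except with probability $O(\exp(-cn^{1/8}))$,
\[
\Big\|\frac1m\sum_{j\le m}D_{V_j}\Phi(W)D_{V_j}\Phi(W)^T-M(W)\Big\|\le Cn^{-1/16}.
\]
With (\ref{eq:eta}) this gives, outside an event of that order of probability,
\[
\ell(M_*)\ge cn^{-2-2/\alpha}\big(\ell(M(W))-Cn^{-1/16}\big).
\]
By the Borel--Cantelli lemma, $M_*$ is almost surely non-singular if $M(W)$ is. Moreover
\[
\P\big(\ell(M_*)<cn^{-3-2/\alpha}\big)\le\P\big(\ell(M(W))<2Cn^{-1/16}\big)+O(\exp(-cn^{1/8})),
\]
so $\ell(M_*)^{-1}$ has all moments if $\ell(M(W))^{-1}$ does.

Finally, a finite sum of length $L$ has $P\le CL$ atoms, and $\sum|c_j|\le CL$ when $\gamma>0$. So the cost assumptions in (ii) imply (\ref{eq:oracle}). Theorem \ref{thm:main} completes the proof.
\end{proof}

\section{Examples}

In this section $W$ is the GIG or GH field (\ref{eq:W}), and $\mathbb T^p$ is the unit torus. The given functions are smooth, have known bounds on their derivatives, and can be evaluated pointwise at unit cost. All the work of solving the equations is counted.

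Both solvers use the discrete de la Vall\'ee Poussin operator on $\mathbb T^p$. From $O(h^{-p})$ grid values it produces a trigonometric polynomial of degree $O(1/h)$. It is bounded in the supremum norm uniformly in $h$, and its error on $C^r$ is $O(h^r)$.

\subsection{A nonlinear stochastic heat equation}

Let $q=p+1$, and let $\mathcal P_t$ be the heat semigroup on $\mathbb T^p$. For $F:\R\to\R$ bounded with all its derivatives, consider
\begin{equation}\label{eq:spde}
u(t)=\mathcal P_tu_0+\int_0^t\mathcal P_{t-s}F(u(s))\,ds+\mathcal GW(t),\qquad
\mathcal Gw(t,x)=\int_{[0,t]\times[0,1]^p}\mathcal P_{t-s}g(x-y)\,w(ds,dy).
\end{equation}
This is the mild form of $\partial_tu=\Delta u+F(u)+g*\dot W$.

\begin{corollary}
Let $0<t_1<\dots<t_m\le1$. Let $x_1,\dots,x_n\in\mathbb T^p$ be such that the functions $g(x_j-\cdot)$ are linearly independent. Then the array $(u(t_l,x_j))_{l,j}$ can be sampled exactly. If $\gamma>0$, the expected total cost is finite.
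\end{corollary}

\begin{proof}
\emph{Smoothness.} Integration by parts gives $\|\mathcal Gw\|_\infty\le C\|w\|$ for step functions, which defines $\mathcal G$ on $E$. For large $\omega$, the right side of (\ref{eq:spde}) is a uniform contraction in $u$ for the norm $\sup_te^{-\omega t}\|u(t)\|_\infty$. It is smooth in $(u,w)$, with bounded derivatives of every positive order. Implicit differentiation gives the same property for $w\mapsto u$, and hence for $\Phi(w)=(u(t_l,x_j))_{l,j}$.

\emph{Non-degeneracy.} The derivative of $u(t,x)$ in the direction $e_{(s,y)}$ vanishes for $t<s$. For $t\ge s$, the linearised equation shows that it equals $g(x-y)+O(t-s)$, uniformly in $w$. Let $b=(b_1,\dots,b_m)$ with $b_l\in\R^n$. Integrate over $y$, and over $s$ in a short fixed interval ending at $t_l$. Linear independence gives
\[
(b^TMb)^{1/2}\ge c|b_l|-C\sum_{l'>l}|b_{l'}|.
\]
Downward induction on $l$ yields $\ell(M)\ge c$.

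\emph{The solver.} Let $w$ have $P$ atoms, and put $S=1+\sum|c_j|$. Differentiating (\ref{eq:spde}) and using Gronwall's inequality shows, by induction, that spatial derivatives of $u$ of order $r\ge1$ are $O(S^r)$. Between jumps $\partial_tu=\Delta u+F(u)$. So the space and time derivatives of $F(u)$ of order $r$ are $O(S^{2r})$ there.

Take a time mesh of width at most $h$ which contains the jump times. Let $\mathcal J$ interpolate at $r$ equally spaced interior nodes of each time interval, and apply the de la Vall\'ee Poussin operator in space. It is uniformly bounded, and $\|F(u)-\mathcal JF(u)\|_\infty\le C(S^2h)^r$.

In (\ref{eq:spde}), replace $F(u)$ by $\mathcal JF(u)$, and $u_0$ and $g$ by their trigonometric approximations. For large $\omega$ and $h\le1/\omega$, the new map still contracts by a factor $1/2$. Its fixed point is within $C(S^2h)^r$ of $u$. Each iteration involves $O((P+1/h)h^{-p})$ nodal values, and can be done in closed form at cost quadratic in that number.

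With $h=c\varepsilon^{1/r}S^{-2}$ and $O(\log(2/\varepsilon))$ iterations, the cost is at most
\[
C(P+S)^{4(p+1)}\varepsilon^{-2(p+1)/r}\log(2/\varepsilon).
\]
Take $r>40(p+1)$ and apply Theorem \ref{thm:gig}.
\end{proof}

\subsection{A random medium}

The second example has no time variable. On $\mathbb T^q$, let $g>0$, let $\varphi$ be non-constant, and put $\mathcal Gw(x)=\int g(x-y)\,w(dy)$. Let $u$ solve
\[
-\nabla\cdot\big((2+\arctan\mathcal GW)\nabla u\big)+u=\varphi .
\]

\begin{corollary}
The compliance $\Phi(W)=\int\varphi u\,dx$ can be sampled exactly. If $\gamma>0$, the expected total cost is finite.
\end{corollary}

\begin{proof}
The operator is uniformly coercive on $H^1$. It depends smoothly on $w$ with bounded derivatives, so its inverse and $\Phi$ do as well. Differentiation gives
\[
D_v\Phi=-\int\frac{g(x-v)\,|\nabla u(x)|^2}{1+(\mathcal GW(x))^2}\,dx .
\]
Test the equation against $\varphi-\int\varphi$ and use Poincar\'e's inequality, to obtain $\|\nabla u\|_2\ge c$. Hence $M(W)\ge c(1+\|W\|)^{-4}>0$. If $\gamma>0$, then $\|W\|\le\Lambda+C2^\tau$ has all moments.

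For a step function, with $P$ and $S$ as before, the derivatives of order $r$ of the coefficient are $O(S^r)$. Energy estimates for the differentiated equation give $\|u\|_{H^{r+1}}\le CS^r$. Replace the coefficient and $\varphi$ by their trigonometric approximations, and use the Fourier--Galerkin method of degree $1/h$. By C\'ea's lemma the error is $O((Sh)^r)$, and the cost is $O(Ph^{-q}+h^{-3q})$. Take $h=c\varepsilon^{1/r}/S$ and $r=60q$, and apply Theorem \ref{thm:gig}.
\end{proof}

\section{Discussion}

For a smooth non-degenerate functional of a GIG or GH path, neither the truncation of the series nor the error of the numerical solver needs to affect the law of the output. The GIG structure enters only through (Q1), (Q2) and the moments of the large jumps. The proof of Theorem \ref{thm:gig} therefore also applies to stable and tempered stable subordinators of any index $\alpha\in(0,1)$, and to their normal variance-mean mixtures. The exponent $1/20$ becomes $\theta/5$, and positive tempering takes the place of $\gamma>0$.

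The results concern feasibility in the real number model, and we make no claim of practical efficiency. The constants are very large, and the final rejection step needs a number of trials exponential in $d$. Global derivative bounds are assumed, so functionals such as the running maximum are not covered. Non-singularity of the Malliavin matrix is shown to be the exact criterion only for the series in Theorem \ref{thm:conv}(ii). For GIG and GH noise we have proved that it is sufficient, and that the existence of a density is necessary.

\end{document}
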